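# On Channel Comparison and Encoder Observation in Source Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one classical inequality between two channels is enough to compare source coding with feature coding. For finite alphabets, finitely many tasks, and fixed finite multipliers, Furutanpey and Bunte (2026) characterized when an encoder restricted to a feature attains the unrestricted weighted rate–risk optimum, and bounded the difference from both sides by relative entropies. We obtain both bounds by three substitutions in that inequality and read the characterization from the bounds. The proof needs neither their reduction to an optimization over output marginals nor their identity between log-partition functions. Keeping a discarded term gives bounds that are at least as tight. We also reprove their rate formulas and convex-hull criterion for tasks that predict noisy copies of a fair bit, without symmetrization or Lagrangian duality.

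## 1 Introduction

In coding for machines, a client often compresses a feature of its input, and a server makes predictions from the decoded message. If the target is a fixed function of that feature and the same outputs are available to both decoders, coding the feature requires no more bits than coding the source (Harell et al., 2025). This can fail for other targets. Inputs with the same feature may assign different costs to the same error, and only an encoder that sees the source can put its errors where they are cheap.

Furutanpey and Bunte (2026, Proposition 1) settle this comparison for finite alphabets and fixed task weights. The two weighted optima agree exactly when the feature determines the cost differences among the predictions used by some optimal source channel. In general, the difference between the optima lies between two relative entropies. Their proof converts each coding problem into the minimization of a log-partition function over output marginals, and then derives an identity relating the two functions. Yet every feature channel is already a source channel, with the same rate and the same risks. *Can the two optima be compared directly as channels?*

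We give such a proof, with the original assumptions and the full conclusion. It applies one elementary inequality to three pairs of channels and occupies Appendix A.1. The inequality is known from the analysis of the Blahut–Arimoto algorithm. Our contribution is to apply it to a source channel and a feature channel together, which removes both the conversion and the identity. A direct argument on channels also shortens the proof of the same authors' criterion for binary task families (Section 4).

## 2 Task families and coding requirements

### 2.1 Task families and rate–distortion theory

We use the model of Furutanpey and Bunte (2026). A source $X$ and targets $T_1,\ldots,T_m$ have a joint law on finite alphabets. The encoder observes either $O=X$ or a feature $O=Y=g(X)$. We delete observation values of probability zero and take logarithms to base two.

A *channel from $O$* is a conditional law $p(t\mid o)$ for a prediction tuple $\widehat T=(\widehat T_1,\ldots,\widehat T_m)$, drawn using $O$ and independent randomness. Both observations use the same finite, nonempty set of permitted tuples. In the original formulation, this set is supplied by the hypothesis that source and feature reconstructions have the same range of joint predictions.

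Task $q$ has a loss $d_q$ with values in $[0,1]$ and a tolerance $D_q$. The indirect rate–distortion function (Witsenhausen, 1980) is

$$
R_O(\mathbf D)=\min_{p(t\mid o)}\bigl\{I(O;\widehat T)\ :\ \mathbb E\,d_q(T_q,\widehat T_q)\le D_q\text{ for all }q\bigr\},
\tag{1}
$$

with value $+\infty$ if no channel is feasible. For finite multipliers $\lambda_q\ge0$, the weighted conditional cost and the weighted optimum are

$$
c_O(o,t)=\sum_q\lambda_q\,\mathbb E[d_q(T_q,t_q)\mid O=o],
\qquad
J_O(\boldsymbol\lambda)=\min_{p(t\mid o)}\bigl\{I(O;\widehat T)+\mathbb E\,c_O(O,\widehat T)\bigr\}.
\tag{2}
$$

In particular, $c_Y(y,t)=\mathbb E[c_X(X,t)\mid Y=y]$. The minimum is attained by compactness. We write $\bar p$ for the output marginal of a channel $p$, and call $\bar p$ an *optimal marginal* for $O$ when $p$ attains $J_O$.

### 2.2 Related Work

**Equality of source and feature rates.** Averaging a channel over inputs with the same feature proves equality when costs depend only on that feature (Harell et al., 2025; Wang and Dai, 2026). Armstrong (2026) shows that it suffices for the feature to determine the regret of every action. Furutanpey and Bunte (2026) give the exact condition at fixed multipliers, and Propositions 1 and 2 below are their Propositions 1 and 3. For one task with Hamming loss, Enttsel and Corlay (2026, Lemmas 1 and 2) study representations that match a given operating point, using a uniqueness theorem for the optimal normalizing factor. The last two papers both recover cost differences from the odds of a Gibbs channel, and we retain that step.

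**Comparison of channels.** The Gibbs form of an optimal channel and the decomposition (11) below are classical (Blahut, 1972; Csiszár and Tusnády, 1984). The Gibbs form is also standard in rational inattention (Caplin et al., 2019). Furutanpey and Bunte start from the same decomposition and use it for each observation separately. For strictly positive channels, our inequality (4) is the relative smoothness of mutual information, which He et al. (2023) use to analyze Blahut–Arimoto iterations as mirror descent. We prove the form we need, including channels that leave some predictions unused.

**State-dependent error costs.** Martinian et al. (2008) treat a binary source whose error weights are known to the encoder. Furutanpey and Bunte extend their formula to several tasks by symmetrizing a Lagrangian dual. Our proof uses the binary case of Fano's inequality and the nearest-point argument commonly used to prove Gordan's theorem of the alternative.

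## 3 Comparing source and feature channels

### 3.1 A common objective

We identify a feature channel $p(t\mid y)$ with the source channel $p(t\mid g(x))$. This preserves the output marginal and every risk. It also preserves the rate, because $H(\widehat T\mid X)=H(\widehat T\mid Y)$. Hence $J_X$ and $J_Y$ are minima of the same function,

$$
L(p)=I(X;\widehat T)+\mathbb E\,c_X(X,\widehat T),
$$

over all channels and over feature channels, respectively. Thus $J_X\le J_Y$, and for a feature channel we may evaluate $L$ with $Y$ in place of $X$.

For two channels, write $\mathrm{KL}(p\Vert s)=\mathbb E\,\mathrm{KL}\bigl(p(\cdot\mid X)\Vert s(\cdot\mid X)\bigr)$ for their average relative entropy. A distribution $r$ on permitted tuples defines a Gibbs channel for each observation, and a divergence between the two:

$$
\pi_O^r(t\mid o)=\frac{r(t)\,2^{-c_O(o,t)}}{\sum_u r(u)\,2^{-c_O(o,u)}},
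\qquad
G(r)=\mathrm{KL}(\pi_Y^r\Vert\pi_X^r).
\tag{3}
$$

Every row of $\pi_O^r$ has the same support as $r$.

Let $p$ be any channel from $O$, and put $r=\bar p$. Every channel $s$ from $O$ whose predictions lie in the support of $r$ satisfies the *comparison inequality*

$$
L(s)-L(p)\le \mathrm{KL}(s\Vert\pi_O^r)-\mathrm{KL}(p\Vert\pi_O^r).
\tag{4}
$$

Neither channel has to be optimal. When $O=X$, either may be a feature channel.

### 3.2 Equality and penalty bounds

**Proposition 1 (Prescribed observation; Furutanpey and Bunte, 2026).** *In the finite model of Section 2.1, fix finite multipliers $\boldsymbol\lambda\ge0$. Every optimal source marginal $r_X$ and every optimal feature marginal $r_Y$ satisfy*

$$
G(r_Y)\le J_Y(\boldsymbol\lambda)-J_X(\boldsymbol\lambda)\le G(r_X).
\tag{5}
$$

*The two optima are equal if and only if there is an optimal source marginal $r$ such that*

$$
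c_X(x,t)-c_X(x,u)=c_X(x',t)-c_X(x',u)
\tag{6}
$$

*for all $t,u$ in the support of $r$ and all $x,x'$ of positive probability with $g(x)=g(x')$.*

Each bound has a direct interpretation. For the lower bound, the source encoder starts from the best feature channel and takes one Blahut–Arimoto step, which saves at least $G(r_Y)$. For the upper bound, the feature encoder uses its own Gibbs channel at the best source marginal, which loses at most $G(r_X)$. Both statements are instances of (4), and condition (6) says exactly that $G(r)=0$ (Appendix A.1).

The slack in (4) is $\mathrm{KL}(\bar s\Vert r)$. Keeping it in the same proof gives

$$
G(r_Y)+\mathrm{KL}\bigl(\overline{\pi_X^{r_Y}}\,\Vert\,r_Y\bigr)
\le J_Y-J_X\le
G(r_X)-\mathrm{KL}\bigl(\overline{\pi_Y^{r_X}}\,\Vert\,r_X\bigr).
\tag{7}
$$

If $r_Y$ or $r_X$ has full support, the corresponding bound in (7) is strictly tighter than the one in (5), unless the latter is already an equality (Appendix A.2).

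The passage to fixed tolerances is unchanged from the original paper. Suppose that $\mathbf D$ is feasible from $Y$ and that there are finite dual-optimal multipliers, so that $R_O(\mathbf D)=J_O(\boldsymbol\lambda_O)-\boldsymbol\lambda_O\cdot\mathbf D$ for $O=X,Y$. Definitions (1) and (2) give $R_O(\mathbf D)\ge J_O(\boldsymbol\lambda)-\boldsymbol\lambda\cdot\mathbf D$ for every $\boldsymbol\lambda\ge0$. Using each observation's multipliers in the other's inequality yields

$$
(J_Y-J_X)(\boldsymbol\lambda_X)\le R_Y(\mathbf D)-R_X(\mathbf D)\le (J_Y-J_X)(\boldsymbol\lambda_Y).
\tag{8}
$$

## 4 Binary families at fixed tolerances

### 4.1 Confidence-dependent error costs

Take a fair bit $Z$ and an independent finite confidence state $K$, each of whose values has positive probability. Let $X=(Z,K,N)$ and $Y=Z$, where the finite variable $N$ is independent of $(Z,K,T_1,\ldots,T_m)$. The targets are binary, the losses are zero–one, and

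$$
\Pr(T_q\ne Z\mid Z,K=k)=\epsilon_q(k)\in[0,1/2).
$$

All tuples in $\{0,1\}^m$ are permitted. With $\bar\epsilon_q=\mathbb E\,\epsilon_q(K)$, define the normalized cost profiles and allowances

$$
v_q(k)=\frac{1-2\epsilon_q(k)}{1-2\bar\epsilon_q},
\qquad
a_q=\frac{D_q-\bar\epsilon_q}{1-2\bar\epsilon_q},
\qquad
e^*=\min\{1/2,a_1,\ldots,a_m\}.
$$

Each $v_q$ is positive and has mean one. Call a function $e(k)\in[0,1/2]$ a *feasible allocation* if $\mathbb E[v_q(K)e(K)]\le a_q$ for every $q$. Let $h_2$ denote binary entropy.

**Proposition 2 (Conditional error profiles; Furutanpey and Bunte, 2026).** *In this binary model, both rates are infinite if some $a_q<0$. Otherwise,*

$$
R_X(\mathbf D)=1-\max_{e\ \mathrm{feasible}}\mathbb E\,h_2(e(K)),
\qquad
R_Y(\mathbf D)=1-h_2(e^*),
\tag{9}
$$

*and each rate is attained by giving one common prediction to all tasks. Both rates equal one when $e^*=0$ and zero when $e^*=1/2$. For $0<e^*<1/2$,*

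$$
R_X(\mathbf D)=R_Y(\mathbf D)
\iff
\mathbf 1\in\operatorname{conv}\{v_q: a_q=e^*\},
\tag{10}
$$

*and $R_X(\mathbf D)<R_Y(\mathbf D)$ when this condition fails.*

The main step is to reduce $m$ predictions to one. In each confidence state, we keep the smallest of the $m$ error probabilities, capped at $1/2$. This allocation satisfies every task and already accounts for the rate in (9). The observation replaces the original proof's variational dual, complement-pair inequality, and appeal to Slater's condition (Appendix A.3).

### 4.2 Adding a task

The loss of equality under a larger task family can be checked by hand in this model. Let $K$ be a fair bit and let the original target be $T_1=Z$. Since $v_1=\mathbf 1$, the two rates agree at every tolerance for this task alone.

Add a task with noise probabilities $(0.05,0.45)$, the pair used by Furutanpey and Bunte, so that $v_2=(1.8,0.2)$. At $\mathbf D=(0.25,0.275)$, the allowances are $(0.25,0.05)$, and the allocation $e=(0,1/2)$ is feasible. Therefore

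$$
R_X(\mathbf D)\le\tfrac12<1-h_2(0.05)=R_Y(\mathbf D)\approx0.714,
$$

although $Z$ is the best uncompressed prediction for both tasks from either observation.

## 5 Conclusion

In the finite model, source and feature coding minimize one objective over two nested sets of channels. A single inequality between channels then gives both penalty bounds, and those bounds contain the equality criterion. For the binary families, keeping the smallest error probability in each state gives the rate formulas directly.

## A Proofs of the coding results

### A.1 Prescribed observation

The proof of Proposition 1 uses only that relative entropy is nonnegative and vanishes exactly when its arguments agree.

**The comparison inequality.** On the support of $r$, definition (3) reads $c_O(o,t)=\log\bigl(r(t)/\pi_O^r(t\mid o)\bigr)+b(o)$, where $b(o)$ does not depend on $t$. Add $\log\bigl(s(t\mid o)/\bar s(t)\bigr)$ and average under the channel $s$ to get

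$$
L(s)=\mathrm{KL}(s\Vert\pi_O^r)-\mathrm{KL}(\bar s\Vert r)+\mathbb E\,b(O).
\tag{11}
$$

The same formula holds for $p$, with middle term zero because $\bar p=r$. Subtracting gives (4), with slack $\mathrm{KL}(\bar s\Vert r)$.

**The bounds.** Let $p_X,p_Y$ be optimal channels with marginals $r_X,r_Y$. We apply (4) three times. In each row, the left side is at most $L(s)-L(p)$ by the definitions of $J_X$ and $J_Y$.

| $O$ | $p$ | $s$ | Consequence of (4) |
|---|---|---|---|
| $Y$ | $p_Y$ | $\pi_Y^{r_Y}$ | $0\le-\mathrm{KL}(p_Y\Vert\pi_Y^{r_Y})$ |
| $X$ | $p_Y$ | $\pi_X^{r_Y}$ | $J_X-J_Y\le-\mathrm{KL}(p_Y\Vert\pi_X^{r_Y})$ |
| $X$ | $p_X$ | $\pi_Y^{r_X}$ | $J_Y-J_X\le\mathrm{KL}(\pi_Y^{r_X}\Vert\pi_X^{r_X})$ |

The first row forces $p_Y=\pi_Y^{r_Y}$. The other two rows are then the two bounds in (5).

**The equality criterion.** We have $G(r)=0$ exactly when $\pi_X^r(\cdot\mid x)=\pi_Y^r(\cdot\mid g(x))$ for all $x$. Two distributions with the same support agree exactly when their odds agree. By (3), this means

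$$
c_X(x,t)-c_X(x,u)=c_Y(g(x),t)-c_Y(g(x),u)
$$

for all $x$ and all $t,u$ in the support of $r$. The right side is the conditional mean of the left side given $Y=g(x)$. The equation therefore holds exactly when the left side depends only on $g(x)$, which is (6).

If some $r_X$ satisfies (6), the upper bound gives $0\le J_Y-J_X\le G(r_X)=0$. Conversely, if $J_X=J_Y$, then $p_Y$ is also an optimal source channel. Its marginal $r_Y$ has $G(r_Y)=0$ by the lower bound, and so satisfies (6). This proves Proposition 1. ∎

### A.2 Refined bounds and optimal marginals

Nothing in this subsection is used in the preceding proof.

**Refined bounds.** Keeping the slack $\mathrm{KL}(\bar s\Vert r)$ in the last two rows of the table proves (7).

Suppose that, in one of these rows, $r$ has full support and the slack is zero. That row's channel $s$ is then a Gibbs channel $\pi=\pi_{O'}^r$ with marginal $r$, where $O'=X$ in the second row and $O'=Y$ in the third. For every channel $s'$ from $O'$, equation (11) and data processing give

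$$
L(s')-L(\pi)=\mathrm{KL}(s'\Vert\pi)-\mathrm{KL}(\overline{s'}\Vert\bar\pi)\ge0.
$$

Hence $L(s)=J_{O'}$. The only other term discarded is $\mathrm{KL}(p_X\Vert\pi_X^{r_X})$ in the third row, and it vanishes by the first row with $X$ in place of $Y$. The corresponding bound in (5) is therefore an equality.

**Optimal marginals.** Furutanpey and Bunte also describe optimal marginals as the minimizers of

$$
\Phi_O(r)=-\mathbb E\log\sum_t r(t)2^{-c_O(O,t)},
$$

which is the last term of (11). The two descriptions agree. For any $r$, taking $s=\pi_O^r$ in (11) gives $\Phi_O(r)=L(s)+\mathrm{KL}(\bar s\Vert r)\ge J_O$, and equality forces $s$ to be an optimal channel with marginal $r$. For an optimal channel $p$, taking $s=p$ and $r=\bar p$ gives $\Phi_O(\bar p)\le J_O$.

### A.3 Conditional error profiles

**The rates.** For an arbitrary channel, put $e_q(k)=\Pr(\widehat T_q\ne Z\mid K=k)$. Task $q$ has risk $\bar\epsilon_q+\mathbb E[(1-2\epsilon_q(K))e_q(K)]$, so its requirement is $\mathbb E[v_q(K)e_q(K)]\le a_q$. This cannot hold if $a_q<0$. If the channel meets all requirements, then

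$$
e(k)=\min\{1/2,e_1(k),\ldots,e_m(k)\}
$$

is a feasible allocation, because every $v_q$ is positive.

The entropy $H(Z\mid\widehat T,K=k)$ is at most $h_2(1/2)$. For every $q$, it is also at most $H(Z\oplus\widehat T_q\mid K=k)=h_2(e_q(k))$. One of these bounds is $h_2(e(k))$, so

$$
I(X;\widehat T)\ge I(Z;\widehat T\mid K)\ge1-\mathbb E\,h_2(e(K)).
$$

Conversely, given a feasible allocation $e$, flip $Z$ with probability $e(K)$ and give the resulting bit to every task. All requirements hold. The output bit is fair, so the rate is $1-\mathbb E\,h_2(e(K))$. This proves the formula for $R_X$.

For a feature channel, $(Z,\widehat T)$ is independent of $K$, so the allocation constructed above is constant. Every constant allocation can be implemented from $Y$, and the largest feasible constant is $e^*$. This proves the formula for $R_Y$. If $e^*=0$, only the zero allocation is feasible and both rates are one. If $e^*=1/2$, then $0\le R_X\le R_Y=0$.

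**The convex-hull criterion.** Let $0<e^*<1/2$, and call task $q$ active if $a_q=e^*$. All expectations below are over $K$.

If $\mathbf 1$ is a convex combination of active profiles, the same combination of constraints gives $\mathbb E\,e\le e^*$ for every feasible allocation. Since $h_2$ is concave and increasing on $[0,1/2]$, we have $\mathbb E\,h_2(e)\le h_2(e^*)$, and the rates agree.

Otherwise, let $v$ minimize $\mathbb E\,v^2$ over the convex hull of the active profiles. Since $\mathbb E\,v=1$ and $v\ne\mathbf 1$, we have $\mathbb E\,v^2>1$. Minimality along the segment from $v$ to an active $v_q$ gives $\mathbb E[v\,v_q]\ge\mathbb E\,v^2$. The function $f(k)=\mathbb E\,v^2-v(k)$ thus satisfies

$$
\mathbb E f>0,
\qquad
\mathbb E[v_qf]\le0\quad\text{for every active }q.
$$

The inactive constraints are slack at $e^*$, so $e^*+\delta f$ is a feasible allocation for small $\delta>0$. The derivative of $\mathbb E\,h_2(e^*+\delta f)$ at $\delta=0$ is $h_2'(e^*)\,\mathbb E f>0$. By (9), $R_X(\mathbf D)<R_Y(\mathbf D)$. This proves Proposition 2. ∎
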